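# FROM FREQUENT TOKENS TO RARE TOKENS: A REACHABILITY PERSPECTIVE ON MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the Hessian is block diagonal with one block per token, gradient descent and Adam train the tokens independently. Muon couples them through orthogonalization. We ask what this coupling allows frequent tokens to do to rare ones when the frequent tokens start arbitrarily close to their optimum. For quadratics with Hessian $S\otimes H$ and small steps, the answer is exact: the rare tokens can be driven from one error to another if and only if a *Pick matrix* built from the two errors is positive semidefinite. In particular, a single rare token can be driven to any point at which its own loss is no larger.

This characterization determines how Muon responds when block-scale heterogeneity and within-block anisotropy occur together. With spectral smoothness bound $L$ and initial spectral distance $R$, its worst-case loss after $t$ steps is of exact order $\min\{\kappa(S),\kappa(H)\}\,LR^2/t$ for large $t$. In this dimension-free rate, Muon removes the larger condition number and pays the smaller one in full.

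## 1 INTRODUCTION

Data imbalance gives the parameters of different tokens very different curvature. In a two-layer bigram model, Anonymous (2027) separate two difficulties: unequal block scales, described by a diagonal matrix $S$, and anisotropy of the shared block $H$. Their one-step bound for Muon (Jordan et al., 2024) can avoid either condition number, at the price of a factor that depends on the current error. The bound does not say which errors occur during training.

The block structure suggests where to look. The loss is a sum of separate terms, one per token, so any interaction between tokens is created by the optimizer. We therefore ask: *if the frequent tokens are already almost exactly learned, where can they send the rare ones?*

One might expect them only to delay the rare tokens. We show that they can steer them, subject to a single matrix inequality. This work makes three contributions:

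- **An exact reachable set.** We characterize all errors to which nearly learned frequent tokens can drive a given group of tokens.
- **A steering mechanism.** We show that such tokens can confine the updates of the others to any prescribed sequence of subspaces.
- **A tight rate under both difficulties.** We prove a last-iterate bound that needs no assumption on alignment, rank or bounded iterates, together with a lower bound within a factor of 33. We also find the sharp factor by which Muon with small steps can move away from the optimum.

Appendix A compares these results with earlier work and credits the tools we borrow. Appendices B–D contain the proofs.

## 2 A Block Quadratic with Additional Frequent Tokens

**Loss.** Let $S=\operatorname{diag}(s_i)\succ0$ and $H\succ0$. Row $x_i^\top$ of $X$ is the error of token $i$, and

$$f(X)=\tfrac12\operatorname{tr}(SXHX^\top)=\tfrac12\sum_i s_i\,x_i^\top Hx_i,\qquad G(X):=\nabla f(X)=SXH.$$

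In the bigram model of Anonymous (2027), with input frequencies $\pi_x$, embedding training has $S=\operatorname{diag}(\pi_x)$ and $H=V_0^\top V_0$. Head training has $S=I$ and $H=W_0\operatorname{diag}(\pi_x)W_0^\top$. We leave $S$ unnormalized. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm.

**Optimizer.** We study the update analyzed in that paper:

$$X_{t+1}=X_t-a_t\operatorname{polar}(G(X_t)),\qquad a_t=\eta\|G(X_t)\|_*,\qquad 0<\eta\le1/L.\tag{1}$$

Here $\operatorname{polar}(U\Sigma V^\top)=UV^\top$ for a compact SVD, $\operatorname{polar}(0)=0$, and

$$L=\min\{\lambda_{\max}(S)\operatorname{tr}H,\ \lambda_{\max}(H)\operatorname{tr}S\}.$$

**Extensions.** Fix $S$, $H$ and an initial error $Y\in\mathbb R^{m\times d}$. We enlarge the model by adding frequent tokens and hidden coordinates, and write $\widehat Y$ for $Y$ padded with zeros. An *$\varepsilon$-extension* is a problem $\widehat S=S_+\oplus S$, $\widehat H=H\oplus H_+$, with loss $\widehat f$ and initial error $X_0$, such that

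$$S_+\succeq\lambda_{\max}(S)I,\qquad \lambda_{\min}(H)I\preceq H_+\preceq(1+\varepsilon)\lambda_{\max}(H)I,\qquad\|X_0-\widehat Y\|_F\le\varepsilon .$$

Thus all new tokens together start within $\varepsilon$ of their optimum, and $\kappa(H)$ barely changes.

We call $Y'$ *reachable* from $Y$ if, for every $\varepsilon>0$, there is an $\varepsilon$-extension on which, for all sufficiently small $\eta$, some iterate satisfies $\widehat f(X_t-\widehat{Y'})\le\varepsilon$. This also gives $\|X_t-\widehat{Y'}\|_F=O(\sqrt\varepsilon)$, because extensions preserve the smallest Hessian eigenvalue.

## 3 Interaction between Tokens under Muon

### 3.1 The Reachable Set

Weight the inner products of the token errors by their frequencies:

$$K(X):=\left[\frac{x_i^\top Hx_k}{s_i+s_k}\right]_{i,k}.$$

**Theorem 1** (Reachable errors)**.** *For all $S$, $H$, $Y$ and $Y'$, the error $Y'$ is reachable from $Y$ if and only if $K(Y)-K(Y')\succeq0$.*

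The difference $K(Y)-K(Y')$ is the Pick matrix of a classical interpolation problem (Ball et al., 1990). That problem asks for an analytic, contraction-valued function $\Phi$ on the right half-plane with $y_i^\top H^{1/2}\Phi(s_i)=y_i'^\top H^{1/2}$. The token frequencies are the interpolation nodes. Our proof does not use interpolation theory.

**Corollary 2** (One and two tokens)**.**

1. *A single token can be driven from $y$ to $y'$ if and only if $y'^\top Hy'\le y^\top Hy$.*
2. *Two tokens with the same error $y\ne0$ can be driven to $c_1y$ and $c_2y$, where $|c_1|,|c_2|<1$, if and only if*
$$\frac{|c_1-c_2|}{1-c_1c_2}\le\frac{|s_1-s_2|}{s_1+s_2}.$$

By the first statement, the error of a rare token can be reversed. It can also be moved from the sharpest direction of $H$ to the flattest, growing by a factor $\sqrt{\kappa(H)}$. The second statement is the Schwarz–Pick inequality: tokens of similar frequency must be treated similarly, whatever the rest of the vocabulary does.

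### 3.2 Frequent Tokens as Subspace Constraints

A much more frequent token occupies a direction of the polar factor and leaves only the orthogonal complement to the others. The occupied direction is set by its gradient, even when its error is small. We now make this precise.

A *mask* is a family $\Pi(\tau)$, $0\le\tau\le T$, of orthogonal projections on the hidden space that is constant on each of finitely many intervals. A *$\Pi$-path* is a Lipschitz curve $Z$ with $\|\dot Z\|_2\le1$ and $\dot Z=\dot Z\Pi$ almost everywhere. Its *defect* is

$$\Delta_\Pi(Z):=\int_0^T\!\big(\|G(Z)\Pi\|_*+\langle G(Z),\dot Z\rangle\big)\,d\tau=\int_0^T\!\|G(Z)\Pi\|_*\,d\tau+f(Z(T))-f(Z(0)).\tag{2}$$

The first integrand is nonnegative, and it vanishes when $\dot Z=-\operatorname{polar}(G(Z)\Pi)$. For $\Pi\equiv I$ we say *path* and write $\Delta$. With small steps, Muon stays close to any path of small defect that has the same starting point (Lemma 8).

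**Theorem 3** (Simulation of arbitrary masks)**.** *Let $\Pi$ be any mask, $Z$ a $\Pi$-path and $\varepsilon>0$. There is an $\varepsilon$-extension of $(S,H,Z(0))$ with a path from its initial error to $\widehat{Z(T)}$ whose defect is at most $\Delta_\Pi(Z)+\varepsilon$.*

The construction has two layers. A *gate* is a small rank-one error spread over many frequency scales. It waits in an unused coordinate and then occupies a chosen eigenvector of $H$ during a chosen interval. Gates in turn move small *helper* rows into and out of position, and the helpers occupy directions that are not eigenvectors.

## 4 Convergence Analysis under Both Sources of Ill-Conditioning

Write $\kappa_\star=\min\{\kappa(S),\kappa(H)\}$. The obstruction in Theorem 1 gives an upper bound, and its converse gives a lower bound.

### 4.1 Upper Bound

**Theorem 4** (Last-iterate rate for Muon)**.** *For every $X_0$ and $t\ge1$, the update (1) satisfies*

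$$f(X_t)\le\frac{\kappa_\star\|X_0\|_2^2}{\eta t}.\tag{3}$$

*Moreover,*

$$\limsup_{\eta\to0}\ \sup_t\|X_t\|_F\le\sqrt{\kappa_\star}\,\|X_0\|_F.\tag{4}$$

The usual analysis of steepest descent has the radius of the initial level set in place of $\sqrt{\kappa_\star}\|X_0\|_2$. That radius can exceed $\|X_0\|_2$ by a factor $\sqrt{\kappa(S)\kappa(H)}$. Substituting the two bigram settings into (3) gives the following bounds.

**Corollary 5** (Bigram training)**.** *With $\eta=1/L$, the excess loss after $t$ steps is at most*

- *$\kappa(V_0^\top V_0)\,\|V_0\|_2^2\,\|W_0-W^\star\|_2^2/t$ for embedding training;*
- *$\max_i|W_0e_i|^2\,\|V_0-V^\star\|_2^2/t$ for head training.*

In the input-imbalanced MSE experiments of Anonymous (2027), the larger condition number is about $10^8$, while $\kappa_\star$ is $33.5$ for the embedding and $1$ for the head.

### 4.2 Lower Bound

**Theorem 6** (The smaller condition number is necessary)**.** *Fix $\kappa>1$. For every sufficiently large $t$, there is a problem with $\kappa(H)\le\kappa$ and $X_0\neq0$ on which (1) with $\eta=1/L$ satisfies*

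$$f(X_t)\ge\frac{\kappa L\|X_0\|_F^2}{33\,t}\ge\frac{\kappa L\|X_0\|_2^2}{33\,t}.$$

*Over problems with $\kappa_\star\le\kappa$, the best constant in (4) is exactly $\sqrt\kappa$.*

Gradient descent with step $1/(\lambda_{\max}(S)\lambda_{\max}(H))$ always satisfies $f(X_t)\le L\|X_0\|_F^2/(4et)$. On these instances, Muon's loss is therefore larger by a factor of order at least $\kappa$.

## 5 Discussion and Conclusion

Under Muon, a block-diagonal Hessian does not make tokens independent. Nearly learned frequent tokens can produce every outcome that the Pick inequality permits. The same inequality is strong enough to remove one condition number from the rate, and its converse shows that the other must remain.

These are worst-case results for exact polar steps without momentum. The construction uses very large dimensions and frequency ratios, which we do not quantify, and the added tokens have small parameter error but large weighted loss. We do not claim that comparable steering occurs under Zipf frequencies and random initialization. The upper bounds hold in that setting too.

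## APPENDIX CONTENTS

- A Related Work
- B The Pick Inequality and Upper Bounds
- C Simulation of Masks
- D Reachability and Lower Bounds

## A Related Work

**Muon on quadratics and imbalanced data.** The closest results are the one-step bounds of Anonymous (2027) and, for $S=I$, Shulgin et al. (2026). Both avoid a Hessian condition number by introducing a factor that depends on the current iterate. Ma et al. (2026) obtain condition-free linear rates in problems whose dynamics decouple into scalar sequences. Gonon et al. (2026) show that one-step comparisons can misrepresent whole trajectories. Vasudeva et al. (2026) and Wang et al. (2026) identify settings where Muon learns imbalanced components evenly. We know of no earlier characterization of the interaction between tokens.

**Distance to the optimum.** Rates of order $1/t$ for spectral updates, up to logarithms, are known with a bounded domain or weight decay (Kovalev, 2025). For normalized steps in general norms, Richtárik & Qian (2026) obtain $1/t$ from a level-set radius and $t^{-1/3}$ from the initial distance. They also show that one step can increase the distance to the optimum. Che (2026) gives a $2\times2$ example with $\langle X,\operatorname{polar}(SXH)\rangle<0$, which implies the same for Muon. For block quadratics, Theorems 4 and 6 determine how far this effect can accumulate and what it costs.

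**Borrowed tools.** Lemma 8 is an a posteriori estimate for a monotone evolution, in the manner of Nochetto et al. (2000). The gate relies on the fact that geometric spectra make gradient flow travel much farther than its initial distance (Gupta et al., 2019). Moving a vector by many nearby projections is the Zeno argument of Aharonov & Vardi (1980).

## B The Pick Inequality and Upper Bounds

If $\|Q\|_2\le1$, then $2f(Q)\le L$. Cauchy–Schwarz for the form $\langle G(\cdot),\cdot\rangle$ then gives $\|G(Q)\|_*\le L$. Expanding the quadratic along (1) gives the standard estimates

$$f(X_{t+1})\le f(X_t)-\tfrac\eta2\|G(X_t)\|_*^2,\qquad\sum_{j\ge t}a_j^2\le2\eta f(X_t).\tag{5}$$

Let $\mathcal L(\Gamma)=[\Gamma_{ik}/(s_i+s_k)]=\int_0^\infty e^{-uS}\Gamma e^{-uS}du$. This map preserves the semidefinite order, $\mathcal L(I)=\frac12S^{-1}$, and $K(X)=\mathcal L(XHX^\top)$.

**Lemma 7.** *For all $t$, $\;K(X_t)\preceq K(X_0)+\eta f(X_0)\lambda_{\max}(H)S^{-1}$.*

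*Proof.* Let $G=G(X)$, $Q=\operatorname{polar}(G)$ and $P=GQ^\top\succeq0$. Since $XHQ^\top=S^{-1}P$,

$$(X-aQ)H(X-aQ)^\top=XHX^\top-a(S^{-1}P+PS^{-1})+a^2QHQ^\top.$$

Comparing entries shows that $\mathcal L(S^{-1}P+PS^{-1})=S^{-1}PS^{-1}\succeq0$. Hence

$$K(X-aQ)\preceq K(X)+\tfrac12a^2\lambda_{\max}(H)S^{-1}.$$

Sum over the steps and use (5). □

**Proof of Theorem 4.** The update commutes with transposition and orthogonal changes of basis, so it suffices to prove both bounds with $\kappa(H)$.

Put $R=\|X_0\|_2$ and $\nu=\lambda_{\max}(H)R^2$. We have $K(X_0)\preceq\frac\nu2S^{-1}$ and $\eta f(X_0)\le R^2/2$, so Lemma 7 gives $K(X_t)\preceq\nu S^{-1}$.

Let $A=X_tH^{1/2}$, let $r$ be a unit vector, and put $z=Ar$. Then $zz^\top\preceq AA^\top$, so $\mathcal L(zz^\top)\preceq\nu S^{-1}$. Set $w_i=s_iz_i^2$ and $\bar w=\sum_iw_i$. Testing this inequality on the vector $Sz$ gives

$$\sum_{i,k}\frac{w_iw_k}{s_i+s_k}\le\nu\bar w.$$

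By Cauchy–Schwarz,

$$\bar w^4\le\Big(\sum_{i,k}\frac{w_iw_k}{s_i+s_k}\Big)\Big(\sum_{i,k}w_iw_k(s_i+s_k)\Big)\le2\nu\bar w^2|Sz|^2 .$$

Thus $z^\top Sz\le\sqrt{2\nu}\,|Sz|$. Summing over an orthonormal basis of right singular vectors $r$ of $SA$ yields

$$2f(X_t)\le\sqrt{2\nu}\,\|SA\|_*\le\sqrt{2\kappa(H)}\,R\,\|G(X_t)\|_* .$$

With (5), this gives $f(X_{t+1})\le f(X_t)-\eta f(X_t)^2/(\kappa(H)R^2)$. While the loss is positive, its reciprocal therefore grows by at least $\eta/(\kappa(H)R^2)$ per step. This proves (3).

For (4), take the trace of Lemma 7 against $S$, use $\operatorname{tr}(SK(X))=\frac12\operatorname{tr}(XHX^\top)$, and let $\eta\to0$. □

## C Simulation of Masks

### C.1 Following and Stacking Paths

Interpolate the iterates linearly, spending time $a_t$ on step $t$. If $\sum_ta_t<\infty$, then $G(X_t)\to0$ and hence $X_t\to0$. In that case we continue the curve by zero. This defines a path $X(\tau)$ for all $\tau\ge0$.

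**Lemma 8** (Following a path)**.** *For every path $Z$ on $[0,T]$ and every $\tau\le T$,*

$$f(X(\tau)-Z(\tau))\le f(X_0-Z(0))+\Delta(Z)+2\eta Lf(X_0).$$

*Proof.* Both velocities have spectral norm at most one, so

$$\begin{aligned}\frac d{d\tau}f(X-Z)&=\langle G(X)-G(Z),\dot X-\dot Z\rangle\\&\le\big(\|G(X)\|_*+\langle G(X),\dot X\rangle\big)+\big(\|G(Z)\|_*+\langle G(Z),\dot Z\rangle\big).\end{aligned}$$

At time $u$ into a step with polar factor $Q$, the first bracket is at most $u\|G(Q)\|_*+u\langle G(Q),Q\rangle\le2Lu$. Its total integral is at most $L\sum_ta_t^2\le2\eta Lf(X_0)$. □

**Lemma 9** (Adding frequent rows)**.** *Let $B$ be a $\Pi$-path of zero defect for $(S_B,H)$, and let $Z$ be a $\Pi$-path for $(S,H)$. Let $E(\tau)$ project onto the row space of $S_BBH\Pi$. Define $\widetilde Z$ by*

$$\dot{\widetilde Z}=\dot Z\,(I-\dot B^\top\dot B)^{1/2},\qquad\widetilde Z(T)=Z(T).$$

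*Then the vertical stack $[B;\widetilde Z]$ is a $\Pi$-path. As $M\to\infty$, the upper limit of its defect for $(MS_B\oplus S,H)$ is at most*

$$\int_0^T\|G(\widetilde Z)\Pi(I-E)\|_*\,d\tau+f(\widetilde Z(T))-f(\widetilde Z(0)).\tag{6}$$

*Proof.* The matrix $\dot B^\top\dot B$ commutes with $\Pi$, and $\dot B^\top\dot B+\dot{\widetilde Z}{}^\top\dot{\widetilde Z}\preceq I$. So the stack is a $\Pi$-path.

Put $F_B=S_BBH\Pi$ and $F=G(\widetilde Z)\Pi$. Since $B$ has zero defect, the defect of the stack is

$$\int_0^T\big(\|[MF_B;F]\|_*-M\|F_B\|_*\big)\,d\tau+f(\widetilde Z(T))-f(\widetilde Z(0)).$$

The integrand is at most $\|F\|_*$. Splitting $F=FE+F(I-E)$ and using $EF^\top FE\preceq\|F\|_2^2E$ also bounds it by

$$\|F(I-E)\|_*+\sum_{\sigma_i(F_B)>0}\Big(\sqrt{M^2\sigma_i(F_B)^2+\|F\|_2^2}-M\sigma_i(F_B)\Big).$$

The sum tends to zero at each time, and the reverse Fatou lemma gives (6). □

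### C.2 A Timed Gate

**Lemma 10.** *Fix $0\le\tau_1<\tau_2$ and $h>0$. Let $\delta=N^{-2/3}$, $D=\operatorname{diag}(1+\delta,1)$ and $S_B=\operatorname{diag}(2^{-i})_{i=0}^N$. For large $N$, there are zero-defect paths $B_N$ for $(S_B,hD)$ on $[0,\tau_2]$ with $B_N(\tau_2)=0$ and the following limits as $N\to\infty$:*

- *$\|B_N(0)\|_F\to0$;*
- *both $\dot B_N^\top\dot B_N$ and the projection onto the row space of $S_BB_ND$ converge pointwise to $e_1e_1^\top$ on $(0,\tau_1)$ and to $e_2e_2^\top$ on $(\tau_1,\tau_2)$.*

*Proof.* Zero defect does not depend on $h$, so take $h=1$. We construct a rank-one path $pq^\top$.

**Left factor.** For $\sigma\ge0$, let $p=e^{-\sigma S_B}\mathbf 1$ and $\alpha_k=p^\top S_B^kp=\sum_i2^{-ik}e^{-2\sigma2^{-i}}$.

For $\sigma\le2^N$ we have $\alpha_0\le N+1$. For $k=1,2$, the terms with $2^i\asymp1+\sigma$ dominate, so $\alpha_k\asymp(1+\sigma)^{-k}$. For $\sigma\ge2^N$, each of $\alpha_0,\alpha_1,\alpha_2$ is comparable to its last term. Hence, with absolute constants,

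$$\frac{\sqrt{\alpha_0\alpha_2}}{\alpha_1}\lesssim\sqrt N,\qquad\frac{\sqrt{\alpha_2}}{\alpha_1}\gtrsim1,\qquad\int_0^\infty\!\sqrt{\alpha_2}\,d\sigma\asymp N.\tag{7}$$

Choose $\sigma_*$ so that $[0,\sigma_*]$ carries the fraction $\tau_1/\tau_2$ of this integral. With the unit vector $u=S_Bp/\sqrt{\alpha_2}$, write $p=(\alpha_1/\sqrt{\alpha_2})u+p_\perp$, where $p_\perp\perp u$.

**Right factor.** For $\rho\in\mathbb R$, let $\beta(\rho)=\mathbf 1^\top De^{-2\rho D}\mathbf 1$ and $q=e^{-\rho D}\mathbf 1/\sqrt\beta$, so that $q^\top Dq=1$. Put $b=|Dq|\in[1,\sqrt{1+\delta}]$ and $v=Dq/b$. Then $q=v/b+q_\perp$, with $q_\perp\perp v$ and $|q_\perp|\le|q-Dq|\le\delta$. Differentiation gives

$$\beta'/\beta=-2b^2,\qquad dq/d\rho=b^2q_\perp .$$

Since $\beta$ is a decreasing bijection onto $(0,\infty)$, we can define $\rho(\sigma)$ by $\beta(\rho)/\beta(0)=\alpha_1(\sigma)/\alpha_1(\sigma_*)$. Then $\rho(\sigma_*)=0$ and $d\rho/d\sigma=\alpha_2/(b^2\alpha_1)$.

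**Velocity.** Let $B=pq^\top$ and use the time variable $d\tau=\sqrt{\alpha_2}\,d\sigma/b$. We have $dp/d\sigma=-\sqrt{\alpha_2}\,u$ and $dq/d\sigma=(\alpha_2/\alpha_1)q_\perp$. The terms in $uq_\perp^\top$ cancel, leaving

$$\dot B=-uv^\top+\frac{b\sqrt{\alpha_2}}{\alpha_1}\,p_\perp q_\perp^\top .$$

By (7), the second term has norm $O(\delta\sqrt N)=O(N^{-1/6})$. It is orthogonal to the first on both sides. For large $N$, therefore, $\|\dot B\|_2=1$ and $\dot B^\top\dot B=vv^\top+o(1)$. The gradient $S_BBD$ is a positive multiple of $uv^\top$, so the defect is zero.

**Timing.** By (7), $B$ reaches zero at a time $T_N\asymp N$. Define $B_N(\tau)=\lambda B(\tau/\lambda)$ with $\lambda=\tau_2/T_N$. This preserves velocities and zero defect, and $\|B_N(0)\|_F\le\lambda\sqrt{N+1}\to0$.

Since $b\to1$ uniformly, the rescaled time at which $\rho=0$ tends to $\tau_1$. In rescaled time, $d\rho/d\tau=\sqrt{\alpha_2}/(\lambda b\alpha_1)\gtrsim N/\tau_2$. As $\delta N\to\infty$, we obtain $\delta\rho\to-\infty$ before $\tau_1$ and $\delta\rho\to+\infty$ after it. The claimed limits follow from $v_1/v_2=(1+\delta)e^{-\delta\rho}$. □

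### C.3 Proof of Theorem 3

Finitely many extensions with sufficiently small tolerances compose to an $\varepsilon$-extension. We may therefore proceed in stages.

**Masks that commute with $H$.** Let $\Pi_k$ be the values of the mask on its intervals. We induct on $\sum_k\dim\ker\Pi_k$. There is nothing to prove when this sum is zero.

Let $(\tau_1,\tau_2)$ be the *first* interval on which $\Pi\ne I$. The kernel there contains a unit eigenvector $e$ of $H$, with eigenvalue $h$. Append a coordinate $e'$ with eigenvalue $(1+\delta)h$, pad $Z$ and $\Pi$ with zeros, and set

$$\widetilde\Pi=\Pi+e'e'^\top+\mathbf 1_{(\tau_1,\tau_2)}\,ee^\top .$$

This mask commutes with the enlarged $H$, and its total kernel dimension is smaller by one.

Place the gate $B_N$ in new rows and in the plane $(e',e)$, and continue it by zero after $\tau_2$. Because we chose the first interval, this plane lies in the range of $\widetilde\Pi$ throughout $(0,\tau_2)$. So $B_N$ is a $\widetilde\Pi$-path of zero defect, and Lemma 9 applies.

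As $N\to\infty$, both $E$ and $\dot B_N^\top\dot B_N$ tend almost everywhere to

$$E_\infty=\mathbf 1_{(0,\tau_1)}e'e'^\top+\mathbf 1_{(\tau_1,\tau_2)}ee^\top .$$

Since $\dot ZE_\infty=0$, bounded convergence gives $\widetilde Z\to Z$ uniformly. Since $G(Z)e'=0$, we also have $G(Z)\widetilde\Pi(I-E_\infty)=G(Z)\Pi$. Thus (6) tends to $\Delta_\Pi(Z)$.

Choose $N$ large and then $M$ large. The stack starts arbitrarily near the padded $Z(0)$ and ends exactly at the padded $Z(T)$. Its $\widetilde\Pi$-defect exceeds $\Delta_\Pi(Z)$ by as little as we wish. The induction hypothesis applied to the stack completes this case.

**General masks.** We reduce to the commuting case by constructing helper rows $B$ with $S_B=I$.

For a unit eigenvector $w$ of the enlarged $H$, define *erasing along $w$* as follows. Pause $Z$, use the commuting mask $ww^\top$, and move $B$ at unit speed along the segment to $B(I-ww^\top)$. This takes time $|Bw|$ and has zero defect. During an erasure $E=ww^\top$, so it contributes nothing to the integral in (6).

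Fix $\omega>0$. For each interval with $\Pi_k\ne I$, let $U_k$ have orthonormal rows spanning $\ker\Pi_k$, and solve

$$\dot P_k=-\operatorname{polar}(P_kH),\qquad P_k(0)=U_kH^{-1}.$$

The polar factor is smooth at full row rank. Hence there is $\theta>0$ such that each solution exists with full row rank on $[0,\theta]$, and the projection onto the row space of $P_kH$ stays within $\omega$ of $I-\Pi_k$.

Cut this interval, of length $\ell_k$, into $J$ equal pieces, and put $r=\ell_k/(J\theta)$. Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $H$. Give each piece its own group of helper rows, and its own new coordinates $e_1',\dots,e_d'$ with the same eigenvalues. Initialize the group at $2r\sum_iP_k(0)e_ie_i'^\top$. Process the pieces in time order:

1. **Load.** Erase along $(e_i'-e_i)/\sqrt2$ for $i=1,\dots,d$. The group now equals $rP_k(0)$ in the original coordinates.
2. **Run.** Use the commuting mask $I_d\oplus0$ and let $Z$ traverse the piece. In the original coordinates, the group follows $rP_k(u/r)$ for $0\le u\le r\theta$.
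3. **Clear.** Erase along every $e_i$ and every $e_i'$ of this piece.

All other groups vanish in the coordinates involved, so these operations do not affect them. On intervals with $\Pi_k=I$, run $Z$ under the mask $I_d\oplus0$ with $B$ at rest.

The resulting mask commutes with the enlarged $H$. The path $B$ has zero defect for it and ends at zero. For fixed $\theta$, there are $O(J)$ groups of norm $O(1/J)$, so $\|B(0)\|_F^2=O(1/J)$.

Apply Lemma 9. While $Z$ runs, $\dot B^\top\dot B=E$ and $\|I_d-E-\Pi\|_2\le\omega$. Hence $\|\dot{\widetilde Z}-\dot Z\|_2\le\omega$. The total running time is $T$, so $\widetilde Z$ stays within $\omega T$ of the paused path $Z$ in spectral norm. It follows that (6) is at most $\Delta_\Pi(Z)+O(\omega)$, with a constant depending only on $S$, $H$ and $Z$.

Choose $\omega$ small, then $J$ large, then $M$ large, and apply the commuting case to the stack. □

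## D Reachability and Lower Bounds

### D.1 Proofs of Theorem 1 and Corollary 2

**Necessity.** Apply Lemma 7 to an $\varepsilon$-extension and keep the principal submatrix indexed by the original tokens. At the start it equals $K(Y)+O(\varepsilon)$. At an iterate with $\widehat f(X_t-\widehat{Y'})\le\varepsilon$, it equals $K(Y')+O(\sqrt\varepsilon)$. These constants do not depend on the extension. Let $\eta\to0$ and then $\varepsilon\to0$.

**Sufficiency: available moves.** Append $m+1$ hidden coordinates with eigenvalue $\lambda_{\min}(H)$. Call the enlarged matrix $\bar H$, and use the variable $A=X\bar H^{1/2}$. For a unit vector $w$, consider the flow

$$\dot A=-SAww^\top.\tag{8}$$

Let $n$ be the unit vector along $\bar H^{-1/2}w$. Both $-\dot X$ and $G(X)nn^\top$ are positive multiples of $SAwn^\top$. After reparametrization to unit speed, any finite stretch of (8) is therefore a zero-defect path for the mask $nn^\top$.

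Let $\mathcal G$ be the closure of the semigroup of linear maps generated by the flows (8). Letting time tend to infinity shows that $\mathcal G$ contains each projection $A\mapsto A(I-ww^\top)$. By the Lie product formula, it contains the flow of $\dot A=-SA\Theta$ for each constant $\Theta\succeq0$. By piecewise constant approximation, the same holds for continuous $\Theta(u)\succeq0$.

**Matching inner products.** Suppose $P:=K(Y)-K(Y')\succeq0$. For $\xi>0$, put

$$A_0=[YH^{1/2},\ \xi I_m,\ 0],\qquad A_1=[Y'H^{1/2},\ \xi I_m,\ 0].$$

For $u\in[0,1]$, the matrix $\Gamma_u=(1-u)A_0A_0^\top+uA_1A_1^\top$ is positive definite, and $\dot\Gamma_u=-(SP+PS)$. Solve

$$\dot A=-SP\Gamma_u^{-1}A,\qquad A(0)=A_0.$$

Both $AA^\top$ and $\Gamma_u$ solve the linear equation $\dot\Psi=-SP\Gamma_u^{-1}\Psi-\Psi\Gamma_u^{-1}PS$ with the same initial value. Hence $AA^\top=\Gamma_u$, and consequently

$$\dot A=-SA\Theta(u),\qquad\Theta(u):=A^\top\Gamma_u^{-1}P\Gamma_u^{-1}A\succeq0 .$$

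So $A(1)\in\mathcal GA_0$. Its last column is zero, and $A(1)A(1)^\top=A_1A_1^\top$.

**Matching orientation.** It follows that $A_1=A(1)O$, where $O$ is orthogonal and fixes the last coordinate vector $z$. Such an $O$ is a product of reflections $I-2xx^\top$ with unit vectors $x\perp z$.

For one reflection, apply the projections $I-w_jw_j^\top$ in order, where

$$w_j=\cos(\pi j/J)\,z+\sin(\pi j/J)\,x,\qquad j=1,\dots,J.$$

They fix the vectors orthogonal to $x$ and $z$, and send $x$ to $-\cos^J(\pi/J)\,x$. As $J\to\infty$, their product acts on $z^\perp$ as the reflection. Thus $A_1\in\mathcal GA_0$.

**Conclusion.** Taking $\xi$ small, we obtain a masked path of zero defect whose endpoints are arbitrarily close to the padded $Y$ and $Y'$. Theorem 3 turns it into an unmasked path of arbitrarily small defect in an $\varepsilon$-extension. Its endpoint is only padded with zeros, so its distance from $\widehat{Y'}$ in the norm $\sqrt{\widehat f}$ is unchanged.

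By Lemma 8, for all small $\eta$ the interpolated Muon trajectory passes as close to this endpoint as required. Every interpolated point is a limit of iterates or lies within one step of an iterate. By (5), the step lengths tend to zero uniformly with $\eta$. This proves Theorem 1. □

The first part of Corollary 2 is the case $m=1$. In the second part, the Pick matrix has positive diagonal, and its determinant is nonnegative exactly when

$$\frac{(1-c_1^2)(1-c_2^2)}{(1-c_1c_2)^2}\ge\frac{4s_1s_2}{(s_1+s_2)^2}.$$

Subtract both sides from one and take square roots. □

### D.2 Proof of Theorem 6

Take $1<k<\kappa$ and the one-token problem

$$S=(1),\qquad H=\operatorname{diag}(k,1),\qquad Y=(1,0),\qquad Y'=(0,\sqrt k).$$

By Corollary 2, $Y'$ is reachable from $Y$. Fix a corresponding $\varepsilon$-extension with $\varepsilon\le1/4$ and $(1+\varepsilon)k\le\kappa$. It has $\kappa(\widehat H)\le\kappa$ and $\|X_0\|_F\le1+\varepsilon$. For every small $\eta$, some iterate has Frobenius norm at least $\sqrt k-\sqrt{2\varepsilon}$. Letting $\varepsilon\to0$ and $k\to\kappa$ proves that (4) is sharp.

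Now set $\eta=1/(4t)$ with $t$ large, and choose $t_0$ with $\widehat f(X_{t_0}-\widehat{Y'})\le\varepsilon$. By Cauchy–Schwarz and (5), the next $t$ steps have total length

$$\tau\le\sqrt{2\eta t\,\widehat f(X_{t_0})}\le\sqrt k/2+\sqrt\varepsilon\le\sqrt k .$$

The path $Z(u)=(1-u/\sqrt k)\widehat{Y'}$ has zero defect on $[0,\sqrt k]$. Lemma 8, started at $X_{t_0}$, gives $\widehat f(X_{t_0+t}-Z(\tau))\le2\varepsilon$ for large $t$. Since the loss is nonincreasing,

$$\widehat f(X_t)^{1/2}\ge\widehat f(X_{t_0+t})^{1/2}\ge\frac{\sqrt k-\tau}{\sqrt2}-\sqrt{2\varepsilon}\ge\sqrt{k/8}-3\sqrt\varepsilon .$$

Because $1/8>4/33$, we can fix $k$ near $\kappa$ and $\varepsilon$ small so that, for all large $t$,

$$\widehat f(X_t)\ge\tfrac4{33}\,\kappa\|X_0\|_F^2.$$

It remains to arrange that $\eta=1/L$. Append one token with zero error and weight $s_0$. Its row of the gradient and of the polar factor stays zero, so the trajectory and the loss are unchanged. The constant $L$ is continuous in $s_0$, tends to its previous value as $s_0\to0$, and is unbounded as $s_0\to\infty$. For large $t$ we can therefore choose $s_0$ with $L=4t$. Then $\eta=1/L$, and the loss after $t$ steps is at least $\kappa L\|X_0\|_F^2/(33t)$. □
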